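\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{Span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sol}{Sol}
\newcommand{\Dec}{\mathscr{S}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Finding all optimal formulae for a bilinear map over a finite field\\ using the ranks of its slices}
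\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2017, Covanov gave an algorithm that finds all optimal formulae for a bilinear map over $\mathbb{F}_q$. It needs a ``stem'', designed by hand for each map, and comes with no bound on its running time. We give a deterministic polynomial-space algorithm that needs no such input. For a concise map of rank $R$, it lists all optimal decompositions, possibly with repetitions, in time $q^{R\kappa+O(R^{3/2})}$. Here $\kappa$ is the least integer such that, in each of the three directions, the slices of rank at most $\kappa$ span all the slices. The term $R\kappa$ cannot be lowered in general: whenever $\kappa$ divides $R$, some map has $q^{R\kappa-O(R\log R)}$ optimal decompositions or more.

For the product of $N\times N$ matrices over a fixed finite field, our exponent is $O(R^{3/2})=O(N^{3.57})$, whereas the exponent in the previous bounds is $\Omega(N^4)$. For arbitrary concise maps of format $N\times N\times N$, with $q$ fixed, $R/N\to\infty$ and $R/N^2\to0$, a variant lowers the exponent from $(2+o(1))RN$ to $(\frac{q+1}{2q}+o(1))RN$. These gains are asymptotic.
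\end{abstract}

\section{Introduction}

The algorithms of Karatsuba and Ofman~\cite{KO} and of Strassen~\cite{Str} each rest on one short formula for a small bilinear map. The least number of multiplications in such a formula is the rank of the map, a central quantity in algebraic complexity~\cite{BCS}. Over a finite field, the rank and all the formulae attaining it can be found by a finite search. The problem is NP-hard~\cite{Has}, and we study the exponent in the cost of the search.

We represent a bilinear map over $K=\mathbb{F}_q$ by the space $T$ spanned by its coordinates. This is a space of bilinear forms on $K^m\times K^n$, and we write $\ell$ for its dimension. The goal is to list the set $\Dec_r(T)$ of $r$-dimensional spaces that contain $T$ and are spanned by forms of rank one. The rank $R$ is the least $r$ for which this set is not empty.

\paragraph{State of the art}
Barbulescu, Detrey, Estibals and Zimmermann~\cite{BDEZ} obtain $\Dec_r(T)$ by adjoining $r-\ell$ rank-one forms to $T$ in all possible ways. This takes time
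\begin{equation}\label{eq:bdez}
q^{(r-\ell)(m+n)+O(m+n)}.
\end{equation}
Covanov~\cite{Cov} prunes their search with the automorphisms of $T$ and with a \emph{stem}, a family of small subspaces of $T$ whose decompositions are computed first. His main theorem says that, given a stem and precomputed tables of orbits, the pruned search decides whether $R\le r$ and finds all of $\Dec_r(T)$. The method is very effective on small examples. He points out that stems have to be found by hand, and leaves the complexity analysis open.

The best worst-case bounds that we know of in the literature are those of Yang~\cite{Yang25}, for finding one decomposition in polynomial space. His first bound has the leading exponent of~\eqref{eq:bdez}, with $\ell$ the largest of the three dimensions. His second uses one element of $T$ to constrain the factors, and saves a further $O(r)$ in the exponent. He also describes a meet-in-the-middle search, which has exponent $\lceil r/2\rceil(\ell+m+n)$ and needs exponential space. For individual small maps over $\mathbb{F}_2$, searches guided by the substitution method have recently gone much further~\cite{Wang1,Wang2,Tom}, up to the exact rank of the $3\times3$ matrix product~\cite{Tom}. Our subject is instead the cost of the search as the map grows.

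\paragraph{Contributions}
We strengthen the main theorem of~\cite{Cov} by removing the stem and the tables and by bounding the running time. The bound depends on the \emph{width} $\kappa$ of $T$: the least integer such that, in each direction, the slices of rank at most $\kappa$ span all the slices. One always has $\kappa\le\max(m,n)$.

Theorem~\ref{thm:main} gives a deterministic polynomial-space algorithm that prints $\Dec_r(T)$, possibly with repetitions, for every $T$ and every $r\ge\ell$. When $\max(\ell,m,n)\le r\le R$, which covers $r=R$ for a concise map, its running time is
\[
q^{\,r\kappa+O(r^{3/2})}.
\]
For $r>R$, the exponent increases by $(r-R)(m+n+\frac32\kappa)$. Proposition~\ref{prop:tight} shows that the size of the output can force the term $r\kappa$, including its coefficient~$1$.

Table~\ref{tab:compare} gives three applications. In the first two, the exponent decreases by a power of $N$. The third assumes nothing about the width.

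\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
bilinear map & exponent in~\cite{BDEZ,Yang25} & this work\\
\hline\hline
product of $N\times N$ matrices & $\Theta(RN^2)=\Omega(N^4)$ & $O(R^{3/2})=O(N^{3.57})$\\
\hline
product modulo $X^N-1$, with $N=q^h-1$ & $\Theta(N^2)$ & $O(N^{3/2})$\\
\hline
concise, $\ell=m=n=N$, $N\ll R\ll N^2$ & $(2+o(1))RN$ & $(\frac{q+1}{2q}+o(1))RN$\\
\hline
\end{tabular}
\caption{Exponent of $q$ in the time bounds at $r=R$, for fixed $q$. Here $a\ll b$ means $a/b\to0$.}
\label{tab:compare}
\end{table}

We keep from~\cite{Cov,Yang25} the idea of treating a small part of the map first. Guessing some factors and solving for the others is also a known technique~\cite{Yang24}, and so is lifting a decomposition from a restriction~\cite{BSV}. What we add is a bound on the ambiguity that remains in an \emph{arbitrary} optimal decomposition once it is known on $O(\sqrt R)$ suitable vectors in each direction. No genericity is assumed. The constant hidden in $O(r^{3/2})$ is large. We have not implemented the algorithm, and we claim no new rank for a small map.

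\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:slopes} bounds the loss of rank under restriction. Section~\ref{sec:frames} introduces frames, which take the place of stems. Section~\ref{sec:algo} contains the algorithm and the main theorem, and Section~\ref{sec:appl} the applications. Two technical proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement}

Let $(\Phi_1,\dots,\Phi_\ell)$ be a basis of $T$, with $\ell\ge1$. We put $X_1=K^m$, $X_2=K^n$, $X_3=K^\ell$ and work with the trilinear form
\[
t(x,y,z)=\sum_{a=1}^{\ell}z_a\Phi_a(x,y).
\]
Whenever the indices $i,j,k$ occur together, $\{i,j,k\}=\{1,2,3\}$. We write the arguments of $t$ in any order, each being understood to go in its own place. The \emph{slice} of $x\in X_i$ is the bilinear form $t(x,\cdot,\cdot)$ on $X_j\times X_k$. The space $T$ is \emph{concise} if no nonzero vector has a zero slice.

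\begin{notation}
For $u,v,w\in K^r$, let $u*v$ be the coordinatewise product and $\langle u,v,w\rangle=\sum_a u_av_aw_a$. For subspaces $U,U'\subset K^r$, let $U*U'$ be the span of the vectors $u*u'$ with $u\in U$, $u'\in U'$. Let $U^\perp$ be the orthogonal of $U$ for the standard dot product, and $\supp U$ the set of coordinates that do not vanish on $U$. For $S\subset\{1,\dots,r\}$, we view $K^S$ as a subspace of $K^r$.
\end{notation}

\begin{definition}[Decomposition]
A \emph{decomposition of length $r$} of $t$ is a triple $\alpha$ of linear maps $\alpha_i:X_i\to K^r$ such that
\[
t(x,y,z)=\langle\alpha_1(x),\alpha_2(y),\alpha_3(z)\rangle\qquad\text{for all }x,y,z.
\]
Its \emph{products} are the $r$ forms $(x,y)\mapsto\alpha_1(x)_a\,\alpha_2(y)_a$. The least length of a decomposition is $\rk(t)$.
\end{definition}

This is the classical description of a formula by three linear codes~\cite{BD}. Every $V\in\Dec_r(T)$ is spanned by the products of a decomposition of length $r$: a rank-one basis of $V$ gives $\alpha_1$ and $\alpha_2$, and the coordinates of the $\Phi_a$ in this basis give $\alpha_3$. Conversely, the span of the products of a decomposition contains $T$. Hence $\rk(t)=R$. As in~\cite{Cov}, we call the elements of $\Dec_R(T)$ the \emph{optimal decompositions} of $T$. Every slice has rank at most $R$. If $T$ is concise, the maps $\alpha_i$ are injective, so $\ell,m,n\le R$.

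An operation in $K$ takes unit time and an element of $K$ takes unit space. The constants in $O(\cdot)$ are absolute, and those in $O_q(\cdot)$ may depend on $q$.

\subsection{A linear algebra problem}

Suppose that $\alpha_j$ is known on a subspace $A\subset X_j$, and $\alpha_k$ on a subspace $B\subset X_k$. For $x\in X_i$, the vector $u=\alpha_i(x)$ satisfies the linear equations
\[
\langle u,\alpha_j(y),\alpha_k(z)\rangle=t(x,y,z)\qquad(y\in A,\ z\in B).
\]
It is therefore known modulo $(\alpha_j(A)*\alpha_k(B))^\perp$. Our strategy is to make these orthogonal spaces small after few guesses.

\begin{notation}
Given $\alpha$, the indices $j,k$ and a vector $w\in K^r$, let $M_w$ be the bilinear form $(y,z)\mapsto\langle w,\alpha_j(y),\alpha_k(z)\rangle$ on $X_j\times X_k$.
\end{notation}

Thus $w\in(\alpha_j(A)*\alpha_k(B))^\perp$ if and only if $M_w$ vanishes on $A\times B$.

\section{Rank of the restrictions of a bilinear map}\label{sec:slopes}

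\subsection{Slopes}

\begin{definition}[Slope]
A pair $(\lambda,\delta)$ of nonnegative integers is a \emph{slope} of $T$ if, for all $i,j,k$ and all subspaces $A\subset X_j$ and $B\subset X_k$,
\[
R\le\rk(t|_{X_i\times A\times B})+\delta+\lambda(\codim A+\codim B).
\]
\end{definition}

The substitution method bounds the number of factors of a short decomposition that lie in a given subspace; see for instance~\cite[Lemma~2.1]{Tom}. We need a two-sided form of this inequality, which counts linear relations.

\begin{lemma}\label{lem:density}
Let $(\lambda,\delta)$ be a slope of $T$, let $\alpha$ be a decomposition of length $r$, and let $e\ge r-R+\delta$. For all subspaces $A\subset X_j$ and $B\subset X_k$,
\[
\dim(\alpha_j(A)*\alpha_k(B))^\perp\le e+\lambda(\codim A+\codim B).
\]
\end{lemma}

\begin{proof}
Let $p$ be the left-hand side. It is the dimension of the space of linear relations between the $r$ forms $(y,z)\mapsto\alpha_j(y)_a\alpha_k(z)_a$ on $A\times B$. So all these forms are combinations of $r-p$ of them, and $t|_{X_i\times A\times B}$ has rank at most $r-p$. Hence $R\le r-p+\delta+\lambda(\codim A+\codim B)$.
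\end{proof}

\subsection{The width}

A slope can be found without knowing the rank of $t$ or of its restrictions.

\begin{definition}[Width]
The \emph{width} of $T$ is the least $\kappa$ such that each of $X_1,X_2,X_3$ has a basis of vectors whose slices have rank at most $\kappa$.
\end{definition}

\begin{proposition}\label{prop:width}
The pair $(\kappa,0)$ is a slope of $T$. Moreover $\kappa\le R$ and $\kappa\le\max(m,n)$, and $\kappa$ can be computed in time $q^{O(\ell+m+n)}$ and polynomial space.
\end{proposition}

\begin{proof}
Let $A\subset X_j$ have codimension $p$, and let $y_1,\dots,y_p$ span a complement of $A$. Write $y=\pi(y)+\sum_af_a(y)y_a$ with $\pi(y)\in A$. Then $t(x,y,z)=t(x,\pi(y),z)+\sum_af_a(y)\,t(x,y_a,z)$, whence
\begin{equation}\label{eq:subst}
\rk(t)\le\rk(t|_{X_i\times A\times X_k})+\rk\bigl(\spn\{t(\cdot,y_a,\cdot):1\le a\le p\}\bigr).
\end{equation}
We can take the $y_a$ from a basis whose slices have rank at most $\kappa$. The last term is then at most $\kappa p$. Restricting a slice does not increase its rank, so the same argument applies to $t|_{X_i\times A\times X_k}$ and $B\subset X_k$. Thus $(\kappa,0)$ is a slope.

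Both upper bounds hold for the rank of every slice. To test a candidate value of $\kappa$, run through each $X_i$ and maintain a basis of the span of the vectors whose slices have small enough rank.
\end{proof}

\begin{example}[Matrix product]\label{ex:mat}
For the product of $N\times N$ matrices, $t=\sum_{a,b,c}x_{ab}y_{bc}z_{ac}$ is concise and $\ell=m=n=N^2$. The slice of each matrix unit has rank $N$, so $\kappa\le N$.
\end{example}

\begin{example}[Product modulo a polynomial]\label{ex:poly}
Let $P$ be a product of pairwise coprime polynomials of degree at most $h$. The multiplication of $K[X]/(P)$ is concise. By the Chinese remainder theorem, it is a direct sum of maps whose three dimensions are at most $h$. Hence $\kappa\le h$.
\end{example}

Allowing $\delta>0$ gives a smaller $\lambda$ even when the width is maximal.

\begin{proposition}\label{prop:universal}
For each $q$ there is an explicit constant $C_q$ with the following property. Let $\ell,m,n\le N$ and let $\beta$ be an integer with $1\le\beta\le N$. Then $T$ has the slope
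\[
\lambda=\min\Bigl(N,\ \Bigl\lceil\frac{q+1}{2q}N+C_q\frac N\beta\Bigr\rceil\Bigr),\qquad\delta=2(\beta+1)N.
\]
\end{proposition}

\begin{proof}
This is done in Appendix~\ref{app:pencil}.
\end{proof}

\section{Frames of a decomposition}\label{sec:frames}

In this section and the next, $r\ge\ell$ and
\[
g=\lfloor\sqrt{r+2}\rfloor+2,\qquad d=8g,\qquad s=13g.
\]
These three integers are $O(\sqrt r)$, and $r+2<(g-1)^2\le2^g$.

\subsection{Spaces of bilinear forms}

The first lemma is a variant of one due to Haramaty and Shpilka~\cite{HS}; see~\cite[Lemma~2.3]{Lam}. Lampert~\cite{Lam} applies it to a subspace on which a random choice has left mostly forms of low rank, and Lemma~\ref{lem:small} follows the same pattern.

\begin{lemma}\label{lem:bounded}
Let $U$ be a space of bilinear forms on $A\times B$, all of rank at most a real number $\mu$. There are subspaces $Y\subset A$ and $Y'\subset B$, each of codimension at most $2\mu$, such that every form of $U$ vanishes on $Y\times Y'$.
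\end{lemma}

\begin{proof}
We use induction on $\dim A$. The case $U=0$ is clear. Otherwise take $M\in U$ of rank $\rho\ge1$, and bases in which $M=\left(\begin{smallmatrix}I_\rho&0\\0&0\end{smallmatrix}\right)$. Let $A_0$ and $B_0$ be its left and right kernels, both of codimension $\rho$.

Let $M'\in U$ have rank $\rho'$ on $A_0\times B_0$. Choose an invertible $\rho'\times\rho'$ submatrix of its lower right block. Border it with the first $\rho$ rows and columns of $M'$, and let $S$ be the resulting $\rho\times\rho$ Schur complement. The same construction for $M'+M$ gives $S+I_\rho$. Therefore
\[
2\mu\ge\rk(M')+\rk(M'+M)\ge2\rho'+\rk(S)+\rk(S+I_\rho)\ge2\rho'+\rho.
\]
So all the forms of $U$ have rank at most $\mu-\rho/2$ on $A_0\times B_0$. By induction, they vanish on a product of subspaces of codimension at most $2\mu-\rho$ in $A_0$ and $B_0$.
\end{proof}

\begin{lemma}\label{lem:small}
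Let $U$ be a space of bilinear forms on $A\times B$ with $\dim U\le r$. There are subspaces $Z\subset A$, $Z'\subset B$ of dimension at most $2g$, and subspaces $Y\subset A$, $Y'\subset B$ of codimension at most $4g$, such that every form of $U$ that vanishes on $Z\times Z'$ also vanishes on $Y\times Y'$.
\end{lemma}

\begin{proof}
Let $Z$ and $Z'$ be spanned by independent uniform vectors $y_1,\dots,y_{2g}\in A$ and $z_1,\dots,z_{2g}\in B$. Fix $M\in U$ of rank at least $2g$. The linear forms $M(y_a,\cdot)$ are independent uniform elements of a space of dimension at least $2g$.

If their span has dimension at most $g$, then some $g$ of them span a space containing the other $g$. This has probability at most $\binom{2g}{g}q^{-g^2}$. If their span has dimension more than $g$, they vanish at all the $z_b$ with probability at most $q^{-2g^2}$. Hence $M$ vanishes on $Z\times Z'$ with probability at most
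\[
(4^g+1)\,q^{-g^2}\le q^{2-(g-1)^2}<q^{-r}.
\]
Since $\#U\le q^r$, we can choose $Z,Z'$ so that all the forms of $U$ vanishing on $Z\times Z'$ have rank less than $2g$. These forms make up a subspace, to which we apply Lemma~\ref{lem:bounded}.
\end{proof}

\subsection{Existence of frames}

\begin{definition}[Frame]
A \emph{frame} consists, for each $i$, of subspaces $Y_i,Z_i\subset X_i$ and a linear map $\zeta_i:Z_i\to K^r$, with
\[
\codim Y_i\le d,\qquad\dim Z_i\le s,\qquad Y_i+Z_i=X_i.
\]
We put $Q_i=\zeta_j(Z_j)*\zeta_k(Z_k)$ and $S_i=\supp\zeta_i(Y_i\cap Z_i)$. The frame is \emph{adapted} to a decomposition $\alpha$ of length $r$ if, for all $i$,
\begin{enumerate}
\item[(F1)] $\zeta_i$ is the restriction of $\alpha_i$ to $Z_i$;
\item[(F2)] $\alpha_j(Y_j)*\alpha_k(Y_k)\subset Q_i$;
\item[(F3)] $\supp\alpha_i(Y_i)=S_i$.
\end{enumerate}
\end{definition}

We describe $Y_i$ by $d$ linear forms, $Z_i$ by $s$ vectors, and $\zeta_i$ by the images of a basis. The number of such descriptions is at most
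\begin{equation}\label{eq:frames}
q^{(d+s)(\ell+m+n)+3sr}=q^{O(\sqrt r\,(r+m+n))}.
\end{equation}
The algorithm can afford to try them all, so nothing has to be chosen by hand.

\begin{proposition}\label{prop:exists}
Every decomposition $\alpha$ of length $r$ has an adapted frame.
\end{proposition}

\begin{proof}
For each of the three pairs $\{j,k\}$, apply Lemma~\ref{lem:small} to $U=\{M_w:w\in K^r\}$. Each $X_i$ receives two subspaces of codimension at most $4g$ and two subspaces of dimension at most $2g$. Let $Y_i$ be the intersection of the first two.

There are $g$ vectors of $Y_i$ whose images under $\alpha_i$ together have support $\supp\alpha_i(Y_i)$. Indeed, $g$ uniform vectors fail with probability at most $rq^{-g}<1$. Let $Z_i$ be spanned by these vectors, by the two subspaces of dimension at most $2g$, and by a complement of $Y_i$. Then $\dim Z_i\le g+4g+8g=s$.

Define $\zeta_i$ by (F1); then (F3) holds. If $w\in Q_i^\perp$, then $M_w$ vanishes on $Z_j\times Z_k$, and hence on $Y_j\times Y_k$. Taking orthogonals gives (F2).
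\end{proof}

\subsection{The ambiguity left by a frame}

Given a frame, we set
\[
E_1=\{u\in K^{S_1}:\ u*\zeta_2(y)\in Q_3\text{ for all }y\in Y_2\cap Z_2\},\qquad E_2=K^{S_2},\qquad E_3=K^{S_3},
\]
and
\[
\Delta_i=E_i\cap Q_i^\perp,\qquad\nu_i=\dim\Delta_i.
\]
If the frame is adapted to $\alpha$, then (F1)--(F3) give
\begin{equation}\label{eq:inE}
\alpha_i(Y_i)\subset E_i.
\end{equation}
So, for $x\in Y_i$, the frame determines $\alpha_i(x)$ modulo $\Delta_i$. The extra condition in $E_1$ serves to improve the obvious bound $\nu_1+\nu_2+\nu_3\le3r$, which would lead to $\frac32r\kappa$ in the main theorem.

\begin{proposition}\label{prop:2r}
For every frame, $\nu_1+\nu_2+\nu_3\le2r$.
\end{proposition}

\begin{proof}
Let $S=S_1\cap S_2\cap S_3$. The projection of $\Delta_1\subset K^{S_1}$ to $K^S$ has dimension $p\ge\nu_1-\#S_1+\#S$. Choose $u_1,\dots,u_p\in\Delta_1$ whose projections to $K^S$ have distinct first nonzero positions $a_1,\dots,a_p$. Since $a_b\in S_2$, there is $y_b\in Y_2\cap Z_2$ with $\zeta_2(y_b)_{a_b}\ne0$.

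The vectors $u_b*\zeta_2(y_b)$ lie in $Q_3$, and their projections to $K^S$ still have the first nonzero positions $a_b$. Their projections to $K^{S_3}$ are therefore linearly independent. The space $\Delta_3\subset K^{S_3}$ is orthogonal to them, so $\nu_3\le\#S_3-p$. With $\nu_2\le\#S_2$, we obtain
\[
\nu_1+\nu_2+\nu_3\le\#S_1+\#S_2+\#S_3-\#S.
\]
Each coordinate contributes at most $2$ to the right-hand side.
\end{proof}

Now let the frame be adapted to $\alpha$. For $w\in\Delta_i$, we define the \emph{weight}
\[
\rho_i(w)=\rk(M_w|_{X_j\times Y_k})+\rk(M_w|_{Y_j\times X_k}).
\]
Vectors of large weight will be quickly excluded by further guesses. The next proposition shows that there are few vectors of small weight.

\begin{proposition}\label{prop:count}
Let $(\lambda,\delta)$ be a slope of $T$ and let $e\ge r-R+\delta$. Consider a frame adapted to a decomposition of length $r$. Every $w\in\Delta_i$ has weight at most $2d$, and for every $\rho$,
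\[
\#\{w\in\Delta_i:\rho_i(w)=\rho\}\le(2d+1)\,q^{e+(\lambda+d)\rho}.
\]
\end{proposition}

\begin{proof}
To $w\in\Delta_i$ we attach the subspaces
\[
A=\{y\in X_j:M_w(y,Y_k)=0\},\qquad B=\{z\in X_k:M_w(Y_j,z)=0\}.
\]
Then $\codim A+\codim B=\rho_i(w)$. Since $w\in Q_i^\perp$, the form $M_w$ vanishes on $Z_j\times Z_k$, and by (F2) on $Y_j\times Y_k$. Hence $A\supset Y_j$ and $B\supset Y_k$, so $\rho_i(w)\le2d$.

As $Y_j+Z_j=X_j$, we have $A=Y_j+(A\cap Z_j)$, and likewise $B=Y_k+(B\cap Z_k)$. The form $M_w$ vanishes on $Y_j\times B$, on $A\times Y_k$ and on $Z_j\times Z_k$. It therefore vanishes on $A\times B$. By Lemma~\ref{lem:density}, a pair $(A,B)$ of total codimension $\rho$ is attached to at most $q^{e+\lambda\rho}$ vectors $w$.

A subspace of codimension $p$ containing $Y_j$ is cut out by $p$ linear forms on $X_j/Y_j$. There are at most $q^{dp}$ such subspaces, and similarly for $Y_k$. For $\rho\le2d$, the number of pairs $(A,B)$ is thus at most $(2d+1)q^{d\rho}$.
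\end{proof}

\section{How to compute the decompositions from their frames}\label{sec:algo}

\subsection{General approach}

The algorithm has two integer parameters $\lambda$ and $e$. Let $L=\lambda+d$, and let $c$ be the least integer with
\[
q^c>6(L+1)(2d+1)^2.
\]
Starting from a frame, we run $L$ rounds. Each round extends each $\zeta_i$ to one more vector of $Y_i$. Random vectors would do. To stay deterministic, we take them from the powering construction of Alon, Goldreich, H{\aa}stad and Peralta~\cite{AGHP}.

\begin{lemma}\label{lem:bias}
Let $\Omega$ be a $K$-vector space of dimension $D$, given with a basis. There is a nonempty family $\Xi(\Omega)$ of elements of $\Omega$ such that, for every subspace $H\subset\Omega$, a uniform member $\xi$ of the family satisfies
\[
\Pr[\xi\in H]\le q^{-\codim H}+q^{-r}.
\]
The family can be enumerated in time $((D+1)q^r)^{O(1)}$ and in space polynomial in $D+r$.
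\end{lemma}

\begin{proof}
This is done in Appendix~\ref{app:bias}.
\end{proof}

Fix a frame and an element $\xi=(x_{i,h})$ of $(Y_1\times Y_2\times Y_3)^L$, where $x_{i,h}\in Y_i$ for $1\le h\le L$. For $0\le h\le L$, let
\[
Z_{i,h}=Z_i+\spn\{x_{i,1},\dots,x_{i,h}\}.
\]
A \emph{node} of depth $h$ is a triple $\eta$ of linear maps $\eta_i:Z_{i,h}\to K^r$ extending the $\zeta_i$. For such a node and for $x\in Y_i$, we put
\begin{align*}
\Delta_{i,h}(\eta)&=E_i\cap\bigl(\eta_j(Z_{j,h})*\eta_k(Z_{k,h})\bigr)^\perp,\\
\Sol_{i,h}(\eta,x)&=\{u\in E_i:\ \langle u,\eta_j(y),\eta_k(z)\rangle=t(x,y,z)\text{ for all }y\in Z_{j,h},\ z\in Z_{k,h}\}.
\end{align*}
The first set is a subspace of $\Delta_i$. The second is empty or a coset of the first. Both are computed by Gaussian elimination. We discard the node if some $\dim\Delta_{i,h}(\eta)$ exceeds the \emph{budget}
\[
b_i(h)=\Bigl(1-\frac hL\Bigr)\nu_i+\frac hL\,e+c.
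\]

\begin{algorithm}[ht]
\caption{\textsf{FrameMethod}}
\label{alg:frame}
\begin{algorithmic}[1]
\Require $T$ and integers $r\ge\ell$, $0\le\lambda\le r$, $e\ge0$
\Ensure a stream of elements of $\Dec_r(T)$
\For{each frame $(Y_i,Z_i,\zeta_i)_i$ and each $\xi$ in $\Xi((Y_1\times Y_2\times Y_3)^L)$}
  \State \Call{Extend}{$0,\zeta$}
\EndFor
\Procedure{Extend}{$h,\eta$}
  \If{$\dim\Delta_{i,h}(\eta)>b_i(h)$ for some $i$}\label{line:prune}
    \State \Return
  \ElsIf{$h<L$}
    \State $I\gets\{i:x_{i,h+1}\notin Z_{i,h}\}$
    \For{each $(u_i)\in\prod_{i\in I}\Sol_{i,h}(\eta,x_{i,h+1})$}\Comment{one pass if $I=\emptyset$}
      \State $\eta'\gets$ the extension of $\eta$ with $\eta'_i(x_{i,h+1})=u_i$ for $i\in I$
      \State \Call{Extend}{$h+1,\eta'$}
    \EndFor
  \Else
    \State for $i=1,2$, choose a basis $\mathcal B_i\subset Y_i$ of a complement of $Z_{i,L}$ in $X_i$
    \For{each $(\alpha_1,\alpha_2)$ extending $(\eta_1,\eta_2)$ with $\alpha_i(x)\in\Sol_{i,L}(\eta,x)$ for $x\in\mathcal B_i$}\label{line:final}
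      \State $V\gets$ the span of the $r$ forms $(x,y)\mapsto\alpha_1(x)_a\alpha_2(y)_a$
      \State print $V$ if $\dim V=r$ and $T\subset V$\label{line:print}
    \EndFor
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:frame} describes the search. The bases $\mathcal B_i$ exist because $Y_i+Z_i=X_i$.

\subsection{Correctness and complexity}

\begin{proposition}[Correctness]\label{prop:correct}
Algorithm \textsf{FrameMethod} prints only elements of $\Dec_r(T)$. If $(\lambda,\delta)$ is a slope of $T$ and $e\ge r-R+\delta$, it prints all of them.
\end{proposition}

\begin{proof}
The first claim follows from the test on Line~\ref{line:print}. For the second, let $V\in\Dec_r(T)$ be spanned by the products of a decomposition $\alpha$ of length $r$. Fix a frame adapted to $\alpha$, by Proposition~\ref{prop:exists}. Let $\xi$ be a uniform member of $\Xi((Y_1\times Y_2\times Y_3)^L)$. Restricting $\alpha$ gives a node at each depth $h$, and we write $\Delta_{i,h}$ for the spaces of this node. We show that, for some $\xi$, none of these nodes is discarded on Line~\ref{line:prune}.

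Fix $i$, $h$ and $w\in\Delta_i$. By (F2), $M_w$ vanishes on $Y_j\times Y_k$. Suppose that $w\in\Delta_{i,h}$, and let $1\le a\le h$. Then $M_w(x_{j,a},\cdot)$ vanishes on $Z_k$ as well as on $Y_k$, hence on $X_k$. Likewise $M_w(\cdot,x_{k,a})$ vanishes on $X_j$. Taken over all $a\le h$, these conditions place $\xi$ in a fixed subspace of codimension $h\rho_i(w)$. Lemma~\ref{lem:bias} gives
\[
\Pr[w\in\Delta_{i,h}]\le q^{-h\rho_i(w)}+q^{-r}.
\]

The number of $w\in\Delta_i$ of weight $\rho$ is at most $q^{\nu_i}$. By Proposition~\ref{prop:count}, it is also at most $(2d+1)q^{e+L\rho}$. We take the geometric mean of these bounds with weights $1-h/L$ and $h/L$, and find that it is at most
\[
(2d+1)\,q^{b_i(h)-c+h\rho}.
\]
We sum over $0\le\rho\le2d$. Using $\#\Delta_i\le q^r$ and $b_i(h)\ge c$, we obtain
\[
\mathbb E[\#\Delta_{i,h}]\le(2d+1)^2q^{b_i(h)-c}+1\le2(2d+1)^2q^{b_i(h)-c}.
\]
By Markov's inequality, $\dim\Delta_{i,h}>b_i(h)$ has probability at most $2(2d+1)^2q^{-c}$. There are $3(L+1)$ pairs $(i,h)$. By the choice of $c$, some $\xi$ meets all the budgets.

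Consider the iteration with this frame and this $\xi$. If $\eta$ is the restriction of $\alpha$ at depth $h$, then~\eqref{eq:inE} shows that $\alpha_i(x)\in\Sol_{i,h}(\eta,x)$ for every $x\in Y_i$. By induction on $h$, the algorithm visits all the restrictions of $\alpha$. It then meets $(\alpha_1,\alpha_2)$ on Line~\ref{line:final} and prints $V$.
\end{proof}

\begin{proposition}[Complexity]\label{prop:time}
On every valid input, Algorithm \textsf{FrameMethod} uses working space polynomial in $r+m+n$ and runs in time at most $q^{\mathcal E}$, where
\[
\mathcal E=r\lambda+e\Bigl(m+n+\frac32(\lambda+d)\Bigr)+O\bigl(\sqrt r\,(r+m+n)\bigr).
\]
\end{proposition}

\begin{proof}
Since $\lambda\le r$, we have $L=O(r)$ and $c=O(\log(r+1))$. By~\eqref{eq:frames} and Lemma~\ref{lem:bias}, the frames and the sequences $\xi$ are enumerated in time $q^{O(\sqrt r(r+m+n))}$.

Fix a frame and $\xi$. A node of depth $h<L$ has at most $q^{b_1(h)+b_2(h)+b_3(h)}$ children. By Proposition~\ref{prop:2r},
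\[
\sum_{h=0}^{L-1}\sum_{i=1}^3b_i(h)=\frac{L+1}2(\nu_1+\nu_2+\nu_3)+\frac{3(L-1)}2e+3Lc\le r(L+1)+\frac32Le+3Lc.
\]
This bounds the base-$q$ logarithm of the number of nodes visited at each depth. At depth $L$, the loop on Line~\ref{line:final} makes at most $q^{(m+n)(e+c)}$ passes. Each node and each pass takes polynomial time. Adding the exponents gives $\mathcal E$. The search is depth first and stores each affine space by a point and a basis, so it uses polynomial space.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $T$ be a space of dimension $\ell\ge1$ of bilinear forms on $\mathbb F_q^m\times\mathbb F_q^n$, with rank $R$ and width $\kappa$, and let $r\ge\ell$. There is a deterministic algorithm which, given only $T$ and $r$, decides whether $R\le r$ and prints exactly the elements of $\Dec_r(T)$, possibly with repetitions. It uses working space polynomial in $r+m+n$ and time at most $q^{\mathcal E}$, where
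\[
\mathcal E=r\kappa+\max(r-R,0)\Bigl(m+n+\frac32\kappa\Bigr)+O\bigl(\sqrt r\,(r+m+n)\bigr).
\]
If $T$ is concise, its rank and all its optimal decompositions are found from $T$ alone in time $q^{R\kappa+O(R^{3/2})}$.
\end{theorem}

\begin{proof}
We compute $\kappa$ by Proposition~\ref{prop:width}. If $\kappa>r$, then $R>r$ and we stop. Otherwise, for $r'=\max(\ell,\kappa),\dots,r$, we run \textsf{FrameMethod} with $r'$, $\lambda=\kappa$ and $e=0$. We suppress its output and stop at the first run that finds a subspace. Since $(\kappa,0)$ is a slope, Proposition~\ref{prop:correct} shows that the runs with $r'<R$ find nothing and that the run with $r'=R$ succeeds. So we either prove $R>r$ or learn the value of $R$. In the second case, a last run with $r$, $\lambda=\kappa$ and $e=r-R$ prints $\Dec_r(T)$.

There are at most $r+1$ runs. In each of them $e\le r$, so $ed=O(r^{3/2})$, and Proposition~\ref{prop:time} gives the time bound. For the last assertion, we increase $r'$ until the first success, print the output of that run, and use $m,n\le R$.
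\end{proof}

\subsection{Optimality of the leading term}

Theorem~\ref{thm:main} implies that a concise $T$ has at most $q^{R\kappa+O(R^{3/2})}$ optimal decompositions. The next example shows that the coefficient of $R\kappa$ cannot be lowered, for this count or for any listing algorithm, when $\kappa/\sqrt R\to\infty$.

\begin{proposition}\label{prop:tight}
Let $\kappa$ divide $R$. There is a concise space $T$ of rank $R$ and width $\kappa$ with $\#\Dec_R(T)\ge q^{R(\kappa-1)}\kappa^{-R}$.
\end{proposition}

\begin{proof}
Let $T$ consist of the $R\times R$ block diagonal matrices whose $R/\kappa$ blocks are scalar matrices of size $\kappa$. It is concise. It contains $I_R$ and lies in the space of diagonal matrices, so its rank is $R$. Its nonzero elements have rank at least $\kappa$, and the obvious bases have slices of ranks $1$, $1$ and $\kappa$. So its width is $\kappa$.

In each block, write $K^\kappa$ as a direct sum of $\kappa$ lines. The associated projections have rank one and add up to the identity of the block. All $R$ projections thus span an element $V$ of $\Dec_R(T)$. The rank-one elements of $V$ are the nonzero multiples of these projections, so $V$ determines the lines. The number of choices in one block is
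\[
\frac1{\kappa!}\prod_{a=0}^{\kappa-1}\frac{q^\kappa-q^a}{q-1}\ge q^{\kappa(\kappa-1)}\kappa^{-\kappa},
\]
and we raise this to the power $R/\kappa$.
\end{proof}

\section{Applications}\label{sec:appl}

All the algorithms of this section are deterministic, use polynomial space and may repeat an output. For the comparisons with~\eqref{eq:bdez}, we use the bound of Alder and Strassen~\cite{AlS}: the multiplication of an associative unital algebra of dimension $D$ with $p$ maximal two-sided ideals has rank at least $2D-p$.

\subsection{Matrix product}

\begin{corollary}
The rank $R$ of the product of $N\times N$ matrices over $\mathbb F_q$, and all its optimal decompositions, can be computed in time $q^{O(R^{3/2})}$. This exponent is $O_q(N^{3.57})$.
\end{corollary}

\begin{proof}
By Example~\ref{ex:mat}, the map is concise and $\kappa\le N\le\sqrt R$. We apply Theorem~\ref{thm:main}. Over every fixed field, $R=O(N^{2.376})$ by~\cite{CW}; see also~\cite[Ch.~15]{BCS}.
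\end{proof}

Here $R\ge2N^2-1$. The leading exponent $2N^2(R-N^2)$ of~\eqref{eq:bdez} is therefore $\Theta(RN^2)$, and at least $2N^4-2N^2$.

\subsection{Circulant product}

\begin{corollary}
Let $N$ be prime to $q$, and let $h$ be the multiplicative order of $q$ modulo $N$. The rank of the product modulo $X^N-1$ over $\mathbb F_q$, and all its optimal decompositions, can be computed in time $q^{O_q(N(h+\sqrt N))}$. For $N=q^h-1$, this is $q^{O_q(N^{3/2})}$.
\end{corollary}

\begin{proof}
The polynomial $X^N-1$ is squarefree and its irreducible factors have degree at most $h$. So $\kappa\le h$ by Example~\ref{ex:poly}. Multiplication in $\mathbb F_{q^a}$ has rank $O_q(a)$ over $\mathbb F_q$~\cite{CC,Survey}, and hence $R=O_q(N)$. We apply Theorem~\ref{thm:main}.
\end{proof}

There are at most $(N+q)/2$ irreducible factors, so $R-N\ge(N-q)/2$. The leading exponent of~\eqref{eq:bdez} is thus at least $N(N-q)$.

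\subsection{Maps of arbitrary width}

\begin{corollary}\label{cor:worst}
Let $T$ be concise of rank $R$, and let $N=\max(\ell,m,n)$. The rank and all the optimal decompositions of $T$ can be computed in time $q^{\mathcal E}$, where
\[
\mathcal E=\frac{q+1}{2q}RN+O_q\bigl(R^{3/2}+N^{3/2}R^{1/2}\bigr).
\]
If $q$ is fixed, $R/N\to\infty$ and $R/N^2\to0$, then $\mathcal E=(\frac{q+1}{2q}+o(1))RN$.
\end{corollary}

\begin{proof}
We have $N\le R\le N^2$. For $r=N,N+1,\dots$, let $\beta=\lceil\sqrt{r/N}\rceil$, and let $(\lambda,\delta)$ be the slope of Proposition~\ref{prop:universal}. As long as $r\le R$, we have $\beta\le N$, $\lambda\le N\le r$ and $\delta\le6\sqrt{rN}$. We run \textsf{FrameMethod} with $e=\delta$. By Proposition~\ref{prop:correct}, the first run that prints anything has $r=R$, and it prints all of $\Dec_R(T)$. In Proposition~\ref{prop:time},
\[
r\lambda\le\frac{q+1}{2q}rN+O_q(N^{3/2}r^{1/2}),\qquad
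e\Bigl(m+n+\frac32(\lambda+d)\Bigr)=O\bigl(\sqrt{rN}\,(N+\sqrt r)\bigr),
\]
which gives the bound.
\end{proof}

For $\ell=m=n=N$, in the range of the last assertion, the exponents of~\cite{BDEZ,Yang25} are $(2+o(1))RN$, and that of the meet-in-the-middle search is $(\frac32+o(1))RN$. Our coefficient is $\frac34$ over $\mathbb F_2$ and tends to $\frac12$ as $q$ grows.

\section{Conclusions}

The exhaustive search for optimal formulae can be made automatic, with an exponent whose term $R\kappa$ is forced by the possible number of solutions. The bound is not better than~\eqref{eq:bdez} everywhere: the latter remains preferable when $r-\ell$ is small. Moreover, enumerating the frames puts a constant above $100$ in front of $r^{3/2}$. For small maps, the methods of~\cite{Cov,Wang1,Tom} should be used.

Two questions remain. First, we do not know whether the term $R^{3/2}$ is necessary; it dominates our bound for the matrix product. Second, the short product modulo $X^N$ and the multiplication of $\mathbb F_{q^N}$ have width $N$, so Theorem~\ref{thm:main} gains at most a constant factor in the exponent for them. For any family of concise $N\times N\times N$ maps of rank $O(N)$, an explicit slope with $\lambda,\delta=o(N)$ would give time $q^{o(N^2)}$, by Propositions~\ref{prop:correct} and~\ref{prop:time}. We have not found such a slope for these two maps.

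\begin{thebibliography}{99}
\bibitem{AlS} A.~Alder and V.~Strassen. On the algorithmic complexity of associative algebras. \emph{Theoret. Comput. Sci.} 15, 1981.
\bibitem{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures Algorithms} 3, 1992.
\bibitem{AS} M.~D. Atkinson and N.~M. Stephens. On the maximal multiplicative complexity of a family of bilinear forms. \emph{Linear Algebra Appl.} 27, 1979.
\bibitem{Survey} S.~Ballet, J.~Chaumine, J.~Pieltant, M.~Rambaud, H.~Randriambololona and R.~Rolland. On the tensor rank of multiplication in finite extensions of finite fields and related issues in algebraic geometry. \emph{Russian Math. Surveys} 76, 2021.
\bibitem{BDEZ} R.~Barbulescu, J.~Detrey, N.~Estibals and P.~Zimmermann. Finding optimal formulae for bilinear maps. In \emph{WAIFI 2012}. IACR ePrint 2012/110.
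\bibitem{BSV} V.~Bhargava, S.~Saraf and I.~Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. In \emph{STOC 2021}. arXiv:2105.01751.
\bibitem{BD} R.~W. Brockett and D.~Dobkin. On the optimal evaluation of a set of bilinear forms. \emph{Linear Algebra Appl.} 19, 1978.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CC} D.~V. Chudnovsky and G.~V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. \emph{J. Complexity} 4, 1988.
\bibitem{CW} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.} 9, 1990.
\bibitem{Cov} S.~Covanov. Improved method for finding optimal formulae for bilinear maps in a finite field. arXiv:1705.07728, 2017.
\bibitem{HS} E.~Haramaty and A.~Shpilka. On the structure of cubic and quartic polynomials. In \emph{STOC 2010}.
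\bibitem{Has} J.~H{\aa}stad. Tensor rank is NP-complete. \emph{J. Algorithms} 11, 1990.
\bibitem{KO} A.~Karatsuba and Yu.~Ofman. Multiplication of multidigit numbers on automata. \emph{Soviet Physics Doklady} 7, 1963.
\bibitem{Lam} A.~Lampert. Slice rank and analytic rank for trilinear forms. arXiv:2404.19704, 2024.
\bibitem{Str} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13, 1969.
\bibitem{Tom} T.~S. Tomar. The rank of $3\times3$ matrix multiplication over $\mathbb F_2$ is 23. arXiv:2610.11823, 2026.
\bibitem{Wang1} C.~Wang. Automated lower bounds for bilinear complexity over finite fields. arXiv:2603.07280, 2026.
\bibitem{Wang2} C.~Wang. A lower bound of 21 for $3\times3$ matrix multiplication over $\mathbb F_2$. arXiv:2609.06725, 2026.
\bibitem{Yang24} J.~Yang. Fixed-parameter tractability of canonical polyadic decomposition over finite fields. arXiv:2405.11699, 2024.
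\bibitem{Yang25} J.~Yang. Faster search for tensor decomposition over finite fields. In \emph{ISSAC 2025}. arXiv:2502.12390.
\end{thebibliography}

\appendix

\section{A slope valid for every bilinear map}\label{app:pencil}

We prove Proposition~\ref{prop:universal}. Following Atkinson and Stephens~\cite{AS}, we group the slices in pairs and correct all the pairs by elements of one small space. They work over an algebraically closed field and diagonalize each pair. Over $\mathbb F_q$, we cut each pair into pieces that can be handled by interpolation.

Split $\{1,\dots,N\}$ into $p=\lceil N/\beta\rceil$ intervals of size at most $\beta$. Let $\mathcal D$ be the corresponding space of block diagonal matrices over $K$. It is spanned by at most $\beta N$ matrices of rank one. Let $\overline K$ be an algebraic closure of $K$.

\begin{lemma}\label{lem:corank}
Let $S$ be an $N\times N$ matrix over $\overline K$ and let $D$ be uniform in $\mathcal D$. The expected corank of $S+D$ is at most $p$.
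\end{lemma}

\begin{proof}
Consider first a single block, of size $v$. An affine subspace of $\overline K^v$ of dimension at most $a-1$ projects injectively to some $a-1$ coordinates. It thus contains at most $q^{a-1}$ points of $K^v$. So the $a$-th row lies in the span of the preceding rows with probability at most $q^{a-1-v}$. Summing over $1\le a\le v$, the expected corank is at most $1$.

In general, we reveal the blocks $D_1,\dots,D_p$ of $D$ in order. Consider the leading square submatrix of $S+D$ on the first $b-1$ intervals, and choose in it an invertible submatrix of maximal size. Border the latter with the rows and columns of the $b$-th interval. The Schur complement has the form $S'+D_b$, where $S'$ does not depend on $D_b$. When we pass from $b-1$ to $b$ intervals, the corank of the leading submatrix therefore grows by at most the corank of $S'+D_b$. By the first paragraph, this has expectation at most $1$.
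\end{proof}

Let $\Theta\subset\overline K$ be the finite set of roots of the nonzero polynomials over $K$ of degree less than $q$, and put $C_q=2q\,\#\Theta+q$.

\begin{lemma}\label{lem:pair}
For any $N\times N$ matrices $M,M'$ over $K$, there are $D,D'\in\mathcal D$ such that $M+D$ and $M'+D'$ both lie in the span of one set of at most $\frac{q+1}qN+2C_qN/\beta$ matrices of rank one.
\end{lemma}

\begin{proof}
We choose the entries of a diagonal matrix $D$ one after the other, so that all leading principal minors of $A=M+D$ are nonzero. This is possible because each minor is a nonconstant affine function of the latest entry. Next we apply Lemma~\ref{lem:corank} to $S=M'-\theta A$ and sum over $\theta\in\Theta$. We obtain $D'\in\mathcal D$ such that, with $B=M'+D'$, every $B-\theta A$ with $\theta\in\Theta$ has corank at most $p\,\#\Theta$. Let $F=A^{-1}B$ and $\gamma=qp\,\#\Theta$. For every nonzero $f\in K[X]$ of degree less than $q$, factoring $f$ over $\overline K$ shows that $f(F)$ has corank at most $\gamma$.

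Call $(v,Fv,\dots,F^{q-1}v)$ a \emph{chain}. Take a maximal family of chains whose vectors are jointly linearly independent, and let $W\subset K^N$ be their span. We claim that $\codim W<\gamma+q$. Otherwise, for each $f$ as above, the subspace $\{v:f(F)v\in W\}$ would have codimension at least $q$. There are fewer than $q^q$ such $f$, so some $v$ would lie in none of these subspaces. Its chain could be added to the family, a contradiction.

We complete the chains to a basis of $K^N$ and express $A$ and $B$ in this basis of their domain. On a chain, the columns of $A$ are $u_0,\dots,u_{q-1}$ and those of $B$ are $u_1,\dots,u_q$, where $u_a=AF^av$. These two blocks of columns are the maps $f\mapsto f$ and $f\mapsto Xf$ on polynomials of degree less than $q$, followed by the linear map $X^a\mapsto u_a$. Let $P_\theta$, for $\theta\in K$, be the Lagrange polynomials on $K$, and let $f_{q-1}$ be the coefficient of $X^{q-1}$ in $f$. Then
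\[
f=\sum_{\theta\in K}f(\theta)P_\theta,\qquad Xf=\sum_{\theta\in K}\theta f(\theta)P_\theta+f_{q-1}(X^q-X).
\]
So the two blocks lie in the span of $q+1$ matrices of rank at most one. There are at most $N/q$ chains, and each remaining column needs at most two rank-one matrices. The total is at most $\frac{q+1}qN+2(\gamma+q)$. Finally $p\le2N/\beta$ and $1\le N/\beta$, so $\gamma+q\le C_qN/\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Consider $a$ slices, padded with zeros to size $N\times N$. We group them in pairs and apply Lemma~\ref{lem:pair} to each pair. All the corrections are covered by the same $\beta N$ rank-one matrices, and a possible unpaired slice needs at most $N$ more. So the span of the slices has rank at most
\[
(\beta+1)N+a\Bigl(\frac{q+1}{2q}N+C_q\frac N\beta\Bigr).
\]
We use this bound in~\eqref{eq:subst}, once for each of the two restricted directions. This proves the proposition when the minimum defining $\lambda$ is its second term. When $\lambda=N$, the claim follows from Proposition~\ref{prop:width}, since $\kappa\le N$.
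\end{proof}

\section{A small family of test vectors}\label{app:bias}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
If $D=0$, we take the zero vector alone. Otherwise let $p$ be the least integer with $q^p\ge Dq^r$. We construct $\mathbb F_{q^p}$ by exhaustive search for an irreducible polynomial, and write $\Tr$ for its trace to $K$. Identifying $\Omega$ with $K^D$, we take the family
\[
\xi_{\theta,\tau}=\bigl(\Tr(\theta^a\tau)\bigr)_{0\le a<D},\qquad\theta,\tau\in\mathbb F_{q^p}.
\]
It has $q^{2p}\le(Dq^{r+1})^2$ members, and it is enumerated within the stated time and space.

We identify a linear form on $K^D$ with a polynomial $f\in K[X]$ of degree less than $D$. Its value at $\xi_{\theta,\tau}$ is $\Tr(f(\theta)\tau)$. Let $H'$ be the space of forms vanishing on $H$, and let $b=\dim H'=\codim H$. The trace form is nondegenerate. So, for fixed $\theta$, the linear forms $\tau\mapsto\Tr(f(\theta)\tau)$ with $f\in H'$ make up a space of dimension $b-\dim\{f\in H':f(\theta)=0\}$. Therefore
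\[
\Pr_\tau[\xi_{\theta,\tau}\in H]=q^{-b}\,\#\{f\in H':f(\theta)=0\}.
\]
A nonzero $f$ has fewer than $D$ roots. Averaging over $\theta$ gives at most $q^{-b}(1+q^bDq^{-p})\le q^{-b}+q^{-r}$.
\end{proof}

\end{document}
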